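\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{examp}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\run}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\cost}{cost}

\title{Growing sequential Monte Carlo one particle at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that particles can be added to a completed sequential Monte Carlo (SMC) computation without losing its exact distribution.
An explicit algorithm turns a run with $H$ particles into a run with $H+1$ particles that has the law of standard multinomial SMC, for random or non-random weights.
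If the sum of the normalised weights along a path has an exponential moment of order above one, then almost surely all but finitely many of these steps add one particle to each level and change nothing else.
The order one is sharp, over all possible couplings and for every number of levels.
For arbitrary weights, a second algorithm produces exact runs with $1,2,\dots,H$ particles using asymptotically no more simulations than the last run alone.
Its estimators, and those of any nested sequence of runs, converge almost surely for every integrable quantity of interest.
This answers a question of Rohrbach and Jack, who showed that such a strong law fails for independent runs.
\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) propagates a population of $H$ particles through $T$ levels, weighting and resampling them along the way \cite{delmoral,chopinbook}.
The weights may be replaced by positive unbiased estimates \cite{fearnhead}.
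In statistical physics each such estimate can require a long annealing simulation, so that every particle is expensive \cite{hardspheres}.
A suitable $H$ is rarely known in advance.
With ordinary Monte Carlo this causes no difficulty, because one can draw more samples and keep the old ones.
With SMC, every resampling decision depends on the whole population, and the usual way to obtain a larger run is to start again.

Rohrbach and Jack \cite{RJ} pointed out a theoretical consequence.
Runs of increasing size form a triangular array with independent rows, and Kolmogorov's strong law fails for such arrays.
They gave an SMC estimator that converges in probability but not almost surely.
They suggested that dependence between the rows might restore almost sure convergence, and left open how to control this dependence through the resampling step.

We show that the strongest form of dependence is available: each row can be contained in the next.
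First, we construct a growth step from $H$ to $H+1$ particles that preserves the law of the whole run, including its genealogy.
Under an exponential moment condition of order $\lambda>1$, which covers all bounded weights, it almost surely discards particles only finitely often (Theorem~\ref{thm:grow}).
Each level then carries a single infinite sequence of particles, whose first $H$ terms form the $H$-particle run for every large $H$.
Second, we show that the order $1$ cannot be lowered by any method of coupling (Theorem~\ref{thm:no} and Example~\ref{ex:static}).
Third, we remove all moment conditions by allowing particles to be set aside and reused.
All runs up to size $H$ then cost $(1+o(1))TH$ simulations together (Theorem~\ref{thm:tree}).
Finally, we prove the strong law for every integrable quantity of interest (Theorem~\ref{thm:slln}).

\subsection{Connections to earlier work}

Methods that choose the number of particles adaptively often rerun the filter with a larger population; see \cite{smc2} and the doubling procedure of \cite{leewhiteley}.
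Two alternatives were designed to allow continued refinement.
Sequentially interacting Markov chain Monte Carlo \cite{simcmc} adds one sample per level at each iteration, using Metropolis--Hastings steps.
The particle cascade \cite{cascade} replaces resampling by asynchronous branching.
Both produce a different process from SMC and need their own theory.
Here the output at each fixed $H$ has the standard law.
Unbiasedness of the normalising constant, central limit theorems, finite-sample bounds and genealogical variance estimators therefore apply to it unchanged.
The coupled filters of \cite{jacob,sen} also preserve marginal laws, but they couple two runs of equal size.
We know of no earlier nested coupling of SMC runs of different sizes.

The standard proofs of almost sure convergence for multinomial SMC combine higher moment bounds with the Borel--Cantelli lemma \cite{crisan,delmoral,mbalawata}.
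The result of \cite{RJ} assumes bounded quantities of interest and uniformly bounded moments of order $2+\delta$ for the weights.
These arguments also cover independent rows, so they cannot reach all integrable functions.

The closest mathematical precedent is the problem of growing random trees.
Luczak and Winkler \cite{LW} showed that uniform subtrees of a regular tree can be built one leaf at a time.
Janson \cite{janson} showed that this can fail for conditioned Galton--Watson trees, and Fleurat \cite{fleurat} proved it for log-concave offspring laws.
The idea of describing an increasing coupling by a flow is familiar from this literature.
Our setting differs in that every level has a prescribed size, and the weight of a new particle is revealed only after its parent has been chosen.

Our second algorithm uses the classical Poisson embedding of multinomial sampling.
Poisson resampling with a random population size was studied in \cite{poisson}, which also suggests adjusting a simulated forest by thinning and superposition.
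Comparison with independent branching particles was used for branching filters in \cite{kouritzin}.
Our strong law for nested runs uses Etemadi's interpolation argument \cite{etemadi}.

Section~\ref{sec:setup} defines the algorithms and Section~\ref{sec:results} states their properties.
Section~\ref{sec:limits} describes when nested growth is impossible.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Structure of the algorithms}\label{sec:setup}

\subsection{Runs and couplings}

We use the random-weight setting of \cite{RJ}.
Let $T\ge2$, and let $\pi_0,\dots,\pi_T$ be distributions on standard Borel spaces.
Given a position $C_{t-1}$, the kernel $\bar k_t$ generates a position $C_t$ and a weight $W_t>0$.
For $C_{t-1}\sim\pi_{t-1}$ we assume that
\[
 \E[W_t\phi(C_t)]=z_t\,\pi_t(\phi)\qquad\text{for all }\phi\in L^1(\pi_t),
\]
with a constant $z_t\in(0,\infty)$.
Non-random weights are a special case.

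Put $V_t=W_t/z_t$ and call $X_t=(C_t,V_t)$ the \emph{mark} of a particle.
We regard $\bar k_t$ as a kernel that produces marks.
This is only a notational convenience, since none of the algorithms requires $z_t$.
Let $\tilde\pi_t$ be the law of $X_t$ when $C_{t-1}\sim\pi_{t-1}$.

Marks without a particle index refer to a single path $X_1,\dots,X_T$, generated from $C_0\sim\pi_0$ without resampling.
The formula
\begin{equation}\label{eq:path}
 \tilde\E_t[\Psi]=\E\big[V_1\cdots V_{t-1}\,\Psi(X_1,\dots,X_t)\big]
\end{equation}
defines a probability measure on paths, under which $X_t\sim\tilde\pi_t$.
We write $[m]=\{1,\dots,m\}$.

\begin{alg}[Multinomial SMC]\label{alg:smc}
Draw $X_1^1,\dots,X_1^H$ independently from $\tilde\pi_1$. For $t=1,\dots,T-1$:
\begin{enumerate}
\item Set $p_t^j=W_t^j/\sum_iW_t^i$ and draw the parents $A_{t+1}^1,\dots,A_{t+1}^H$ independently from $p_t$.
\item Independently for $k\in[H]$, draw $X_{t+1}^k\sim\bar k_{t+1}(C_t^{j},\cdot)$, where $j=A_{t+1}^k$.
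\end{enumerate}
The \emph{run} $\run^H$ consists of all marks and all parent indices.
\end{alg}

We write $\bar V_t=H^{-1}\sum_jV_t^j$, and add a superscript $H$ when several runs are involved.
Resampled particles are included by storing the parent's position in the state.
A final resampling step corresponds to one more level with unit weights.

\begin{defin}
A \emph{coupling} is a sequence $(\run^H)_{H\ge1}$ on one probability space such that each $\run^H$ has the law of Algorithm~\ref{alg:smc}.
We write $\run^H\subset\run^{H+1}$ if there are injections $[H]\to[H+1]$, one for each level, that preserve marks and the parent relation.
The runs are \emph{eventually nested} if $\run^H\subset\run^{H+1}$ for all large $H$.
\end{defin}

For an algorithm that produces a coupling, $\cost(H)$ is the number of marks simulated in producing $\run^1,\dots,\run^H$.
A single run of Algorithm~\ref{alg:smc} simulates $TH$ marks, and independent reruns have $\cost(H)=TH(H+1)/2$.

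\subsection{The growth step}

Let $m=H+1$.
A particle just added to level $t$ has no children, so it is atypical.
However, the enlarged run does not record which particle is new.
What must be corrected is only a slight excess of childless particles.
We correct it through the choice of a parent for the single new particle on level $t+1$.

For $u\in(0,1)$ and $B\sim\mathrm{Bin}(m,u)$, let
\[
 G(u,\ell)=\frac{\Pp(B\ge\ell)}{\Pp(B=\ell)},\qquad 0\le\ell\le m.
\]
For $0\le\ell\le m-1$, define
\[
 \alpha(u,\ell)=\frac{m}{\ell+1}\,G(u,\ell+1),\qquad
 \beta(u,\ell)=\frac{m}{m-\ell}\Big(1-G(u,\ell)\ind_{\{\ell\ge1\}}\Big).
\]
Let $p$ and $\rho$ be probability vectors on $[m]$, with all $p^j>0$.
They will be the resampling probabilities and the conditional law of the label of the new particle.
Let $N_i(a)$ be the number of entries of a vector $a$ that equal $i$.
For $a\in[m]^{m-1}$ and $j\in[m]$, put
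\begin{align}
 h(a)&=\sum_{i}\rho^i\,\frac{\ind_{\{N_i(a)=0\}}}{(1-p^i)^{m-1}},\label{eq:h}\\
 r(j;a)&=\rho^j\alpha\big(p^j,N_j(a)\big)+\sum_{i\ne j}\rho^i\beta\big(p^i,N_i(a)\big).\label{eq:r}
\end{align}
For $b\in[m]^m$, let $b_{-k}$ be $b$ with its $k$th entry deleted.
The construction rests on two identities.

\begin{lem}\label{lem:flow}
For all $a\in[m]^{m-1}$ and $b\in[m]^m$,
\begin{equation}\label{eq:flow}
 \sum_{j=1}^mp^j\,r(j;a)=h(a),\qquad \frac1m\sum_{k=1}^mr(b_k;b_{-k})=1 .
\end{equation}
\end{lem}

These say that $r$ describes a flow from the law of the old parent vector to the required law of the new one.
The flow may have negative entries.
We call $b$ \emph{admissible} for $(p,\rho)$ if $r(j;b_{-k})\ge0$ for all $j,k\in[m]$.

\begin{alg}[Growth step]\label{alg:grow}
The input is a run with $m-1$ particles.
Draw a mark from $\tilde\pi_1$ and insert it on level $1$ at a uniform position in $[m]$, keeping the order of the other particles.
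Set $\rho_1^j=1/m$. For $t=1,\dots,T-1$:
\begin{enumerate}
\item Compute $p_t$ from the enlarged level $t$, and define $h$ and $r$ from $(p_t,\rho_t)$.
Let $a$ list the parents of the old particles on level $t+1$, using the new labels on level $t$.
\item If $r(j;a)<0$ for some $j$, go to step 4.
Otherwise choose $J=j$ with probability $p_t^jr(j;a)/h(a)$.
Form $b$ by inserting $J$ into $a$ at an independent uniform position $K\in[m]$.
\item If $b$ is not admissible, go to step 4.
Otherwise insert a particle at position $K$ on level $t+1$, with parent $J$ and a mark drawn from $\bar k_{t+1}(C_t^J,\cdot)$. Set
\begin{equation}\label{eq:rho}
 \rho_{t+1}^k=r(b_k;b_{-k})/m,\qquad k\in[m],
\end{equation}
and proceed to the next $t$, skipping step 4.
\item \emph{Restart.} Discard the levels after $t$.
Draw $A_{t+1}$ from $p_t^{\otimes m}$ conditioned on not being admissible, for example by rejection.
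Complete the run as in Algorithm~\ref{alg:smc} and stop.
\end{enumerate}
\end{alg}

The event in step 4 has positive probability whenever that step is reached, because $r(j;a)<0$ makes every extension of $a$ inadmissible.
Without a restart, the algorithm simulates exactly $T$ marks and its output contains its input.
It never simulates more than $Tm$ marks.
It uses only the ability to sample from $\pi_0$ and the kernels.

\subsection{Selection from a Poisson tree}

The second algorithm selects all runs from one infinite forest.
The roots $1,2,\dots$ lie on level $1$ and have independent marks with law $\tilde\pi_1$.
A node $u$ on level $t<T$ has infinitely many children.
Their birth times are the points of an independent unit-rate Poisson process on $(0,\infty)$, divided by $V_u$.
Their marks are independent draws from $\bar k_{t+1}(C_u,\cdot)$, independent of this process.

\begin{alg}[Tree selection]\label{alg:tree}
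For each $H$, let $P_1^H=[H]$.
For $t<T$, let $P_{t+1}^H$ consist of the $H$ earliest-born children of the nodes in $P_t^H$, labelled in order of birth.
The run $\run^H$ is formed by $P_1^H,\dots,P_T^H$.
A mark is simulated when its node is first selected, and is stored for later runs.
\end{alg}

Birth times can also be generated on demand.
Using $W_u$ in place of $V_u$ rescales all birth times on a level by the same factor, which does not affect the selection.

\section{Exactness, cost and convergence}\label{sec:results}

\subsection{Nested growth}

For $\lambda>0$, consider the condition
\begin{equation}\label{eq:E}
 \tilde\E_t\big[e^{\lambda(V_1+\dots+V_t)}\big]<\infty,\qquad t=1,\dots,T-1.\tag{$\mathrm E_\lambda$}
\end{equation}
It involves only the weights that are used for resampling.
Our main result is the following.

\begin{thm}[Nested Growth]\label{thm:grow}
Generate $\run^1$ by Algorithm~\ref{alg:smc}, and obtain $\run^{H+1}$ from $\run^H$ by Algorithm~\ref{alg:grow}.
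\begin{enumerate}[label=(\roman*)]
\item For every model and every $H$, the run $\run^H$ has exactly the law of Algorithm~\ref{alg:smc}.
\item Under \eqref{eq:E}, the probability of a restart in the step from $H$ to $H+1$ is $O(H^{-\kappa})$ for every $\kappa<\lambda$.
\item If \eqref{eq:E} holds for some $\lambda>1$, then almost surely the runs are eventually nested and $\cost(H)-TH$ is eventually constant.
If it holds for some $\lambda>2$, then also $\E[\cost(H)]=TH+O(1)$.
\end{enumerate}
\end{thm}

No mixing assumption or lower bound on the weights is needed.
Bounded weights satisfy \eqref{eq:E} for all $\lambda$, so their restart probability decays faster than any power of $H$.
More generally, \eqref{eq:E} follows from either of the conditions
\begin{align}
 \sup_c\E_{\bar k_t(c,\cdot)}\big[e^{\lambda'V_t}\big]&<\infty\quad\text{for all $t<T$ and some }\lambda'>\lambda,\label{eq:unif}\\
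 \E_{\tilde\pi_t}\big[e^{\lambda'V_t}\big]&<\infty\quad\text{for all $t<T$ and some }\lambda'>(T-1)\lambda.\label{eq:marg}
\end{align}
For \eqref{eq:unif}, condition on one level at a time.
For \eqref{eq:marg}, single out the largest weight $V_s$ on the path, which gives
\[
 \tilde\E_t\big[e^{\lambda(V_1+\dots+V_t)}\big]\le\sum_{s\le t}\E_{\tilde\pi_s}\big[V_s^{t-s}e^{\lambda tV_s}\big].
\]

One can also begin with an existing run of $H_0$ particles.
For $1<\kappa<\lambda$, part (ii) shows that with probability $1-O(H_0^{1-\kappa})$ this run is extended indefinitely and no particle is ever discarded.

\subsection{Arbitrary weights}

Section~\ref{sec:limits} shows that heavier tails rule out nested growth.
The fraction of unused simulations can nevertheless always be made to vanish.

\begin{thm}[Cost of Tree Selection]\label{thm:tree}
Algorithm~\ref{alg:tree} has the following properties.
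\begin{enumerate}[label=(\roman*)]
\item For every model, it produces a coupling, and $\cost(H)/(TH)\to1$ almost surely.
\item Suppose that, for some $\Lambda\ge4$,
\begin{equation}\label{eq:stable}
 \Pp\big(\bar V_t^H<1-x\big)\le\Lambda e^{-Hx^2/\Lambda}\qquad\text{for all $H\ge1$, $t<T$ and $x\in(0,1)$}.
\end{equation}
Let $H\ge H_0\ge3$ and $H_0/\log H_0\ge4\Lambda T^2$.
The expected number of marks needed for all of $\run^{H_0},\dots,\run^H$ is at most
\[
 TH\left(1+c_\Lambda T\sqrt{\frac{\log H}{H}}\right),
\]
where $c_\Lambda$ depends only on $\Lambda$.
\end{enumerate}
\end{thm}

Bounds like \eqref{eq:stable}, with $\Lambda$ independent of $T$, are standard under strong mixing assumptions \cite[Chapter 7]{delmoral}.
For such models the relative overhead is small once $H/\log H\gg T^2$.

\subsection{Almost sure convergence}

Both constructions supply the dependence between rows that was asked for in \cite[Section 4.1]{RJ}.

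\begin{thm}[Strong Law of Large Numbers]\label{thm:slln}
For every model, every $1\le t\le T$ and every $F\in L^1(\tilde\pi_t)$, the runs of Algorithm~\ref{alg:tree} satisfy
\begin{equation}\label{eq:slln}
 \frac1H\sum_{j=1}^HF(X_t^{j,H})\longrightarrow\tilde\pi_t(F)\quad\text{a.s.}
\end{equation}
In particular, for every $\phi\in L^1(\pi_t)$,
\[
 \frac{\sum_jW_t^{j,H}\phi(C_t^{j,H})}{\sum_jW_t^{j,H}}\longrightarrow\pi_t(\phi),
 \qquad
 \prod_{s=1}^t\frac1H\sum_{j}W_s^{j,H}\longrightarrow z_1\cdots z_t\quad\text{a.s.}
\]
For an arbitrary coupling, the same limits hold almost surely on the event that the runs are eventually nested.
\end{thm}

The hypothesis is that of the weak law in \cite{RJ}.
The gap between the weak and strong laws found there is thus caused by rerunning the algorithm independently, and resampling itself creates no obstruction.

\section{Limits of nested growth}\label{sec:limits}

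Exponential moments may look like an artefact of the proof, since the usual limit theorems for SMC need only one or two moments.
The following heuristic shows why they are required.

In a nested sequence, the first particle whose normalised weight exceeds $x$ has at most one child when it appears.
In an SMC run it should have about $x$ children, and it has at most one with probability roughly $e^{-x}$.
If it appears among the first $H$ runs, there are only $H$ opportunities for this unlikely event.
So $H$ must be at least about $e^x$, which forces an exponential tail.

\begin{thm}[Necessity of Exponential Moments]\label{thm:no}
Suppose that $\E_{\tilde\pi_t}[e^{\lambda V_t}]=\infty$ for some $t<T$ and some $\lambda<1$.
Then, under every coupling, the runs are eventually nested with probability zero.
\end{thm}

For $T=2$, Theorems~\ref{thm:grow} and~\ref{thm:no} locate the transition in every model.
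Let $\lambda_*$ be the supremum of all $\lambda$ with $\E[e^{\lambda V_1}]<\infty$.
Nested growth is possible if $\lambda_*>1$ and impossible if $\lambda_*<1$.
By \eqref{eq:unif}, the same holds for any $T$ if the weights have the same critical exponent uniformly over the parent's position.

Theorem~\ref{thm:no} also reveals an effect of randomising the weights that the asymptotic variance does not detect.
A model with bounded exact weights can be grown.
After multiplication by independent log-normal noise, which is the noise model used in \cite{RJ}, it cannot be grown, however small the variance of the noise.
Algorithm~\ref{alg:tree} still applies.

Condition \eqref{eq:E} involves the sum of the weights, whereas Theorem~\ref{thm:no} involves a single weight.
The next example shows that the sum is needed, and that the order $1$ is sharp for every $T$.

\begin{examp}[Particles that do not move]\label{ex:static}
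Let $\pi_0$ be exponential with rate $\mu$, and let $C_t=C_{t-1}$.
Choose $c_0\ge1$ with $\int_{c_0}^\infty c^T\pi_0(\mathrm dc)<1$.
Put $V_t=C_t$ if $C_t>c_0$ and $V_t=d_t$ otherwise, where the constants $d_t>0$ are fixed by $\E[V_1\cdots V_t]=1$.
Condition \eqref{eq:E} holds exactly when $\lambda<\mu/(T-1)$.

If $\mu>T-1$, Algorithm~\ref{alg:grow} therefore gives eventually nested runs almost surely.
If $\mu<T-1$, eventual nesting has probability zero under every coupling.
This is proved in Appendix~\ref{sec:proofno}.
\end{examp}

\appendix

\section{Proofs}\label{sec:proofs}

We first treat the growth step, then the Poisson tree and the strong law.
The last two are used to prove the results of Section~\ref{sec:limits}.

\subsection{Exactness of the growth step}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $B\sim\mathrm{Bin}(m,u)$ and $B'\sim\mathrm{Bin}(m-1,u)$. For $0\le\ell\le m-1$,
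\[
 \Pp(B=\ell+1)=\frac{mu}{\ell+1}\Pp(B'=\ell),\qquad
 \Pp(B=\ell)=\frac{m(1-u)}{m-\ell}\Pp(B'=\ell).
\]
It follows that
\begin{align*}
 \big[u\alpha(u,\ell)+(1-u)\beta(u,\ell)\big]\Pp(B'=\ell)
 &=\Pp(B>\ell)+\Pp(B=\ell)-\Pp(B\ge\ell)\ind_{\{\ell\ge1\}}\\
 &=\ind_{\{\ell=0\}}.
\end{align*}
So the square bracket equals $\ind_{\{\ell=0\}}(1-u)^{-(m-1)}$.
With $u=p^i$ and $\ell=N_i(a)$, it is the coefficient of $\rho^i$ in $\sum_jp^jr(j;a)$.
This proves the first identity.

Now let $\ell=N_i(b)$.
The coefficient of $\rho^i$ in $\sum_kr(b_k;b_{-k})$ is
\[
 \ell\,\alpha(p^i,\ell-1)+(m-\ell)\beta(p^i,\ell),
\]
where a term with a zero prefactor is omitted.
By the definitions, and because $G(p^i,m)=1$, this equals $m$ for all $0\le\ell\le m$.
\end{proof}

Given any run with $m$ particles, start from the uniform vector $\rho_1$ and define $\rho_{t+1}$ by \eqref{eq:rho} with $b=A_{t+1}$, for as long as $A_{t+1}$ is admissible for $(p_t,\rho_t)$.
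Each $\rho_t$ is a probability vector by \eqref{eq:flow}.
We call the run \emph{regular up to level $t$} if $A_2,\dots,A_t$ are all admissible.
A restart always outputs an inadmissible parent vector.
Hence Algorithm~\ref{alg:grow} completes level $t$ without a restart if and only if its output is regular up to level $t$.

\begin{proof}[Proof of Theorem~\ref{thm:grow}(i)]
Suppose that the input has the law of Algorithm~\ref{alg:smc} with $m-1$ particles.
Let $\F_t$ be generated by the first $t$ levels of the output, and let $K_t$ be the position of the inserted particle on level $t$.
We prove two statements by induction on $t$:
\begin{enumerate}[label=(\alph*)]
\item the first $t$ levels of the output have the law of SMC with $m$ particles;
\item if the output is regular up to level $t$, then $\Pp(K_t=i\mid\F_t)=\rho_t^i$.
\end{enumerate}
Both are clear for $t=1$.
If a restart has already occurred, the transition from level $t$ to level $t+1$ is correct by construction.
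We therefore condition on $\F_t$ and assume regularity up to level $t$. Write $p=p_t$.

So far the algorithm has used only the first $t$ levels of the input and independent randomness.
Given also $K_t=i$, the entries of $a$ are therefore independent, with law $p$ conditioned to avoid $i$.
By (b), the vector $a$ has probability $p^{\otimes(m-1)}(a)h(a)$.
In particular, $h(a)>0$ almost surely.

For an admissible $b$, the probability of producing $b$ with $K_{t+1}=k$ is
\begin{equation}\label{eq:joint}
 p^{\otimes(m-1)}(b_{-k})\,h(b_{-k})\cdot\frac{p^{b_k}r(b_k;b_{-k})}{h(b_{-k})}\cdot\frac1m
 =p^{\otimes m}(b)\,\frac{r(b_k;b_{-k})}{m}.
\end{equation}
The right-hand side is also correct when $h(b_{-k})=0$, since admissibility and \eqref{eq:flow} then give $r(b_k;b_{-k})=0$.
Summing over $k$ shows that each admissible $b$ has probability $p^{\otimes m}(b)$.
The probability of a restart is thus the $p^{\otimes m}$-mass of the inadmissible vectors, and step 4 distributes it in the correct proportions.
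Hence $A_{t+1}\sim p^{\otimes m}$.

The choice of $b$ and $K_{t+1}$ did not use any marks on level $t+1$.
Given this choice, the output marks are independent with laws $\bar k_{t+1}(C_t^{b_k},\cdot)$, and the same is true after a restart.
This proves (a) on level $t+1$.
These laws do not depend on $K_{t+1}$, so \eqref{eq:joint} also gives (b).
Induction on $H$ completes the proof.
\end{proof}

\subsection{The probability of a restart}

By the preceding subsection, the restart probability equals the probability that an ordinary SMC run with $m$ particles is not regular up to level $T$.
We work with such a run throughout this subsection.
The plan is to show that the first term in \eqref{eq:r} is at least a negative power of $\log m$, while the second is polynomially small in $m$.

Assume \eqref{eq:E} and fix $0<\kappa<\lambda$.
Choose $q\in(1+\kappa,1+\lambda)$, and then $\eta,\eps\in(0,1/4)$ such that
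\[
 \gamma:=(q-1)(1+2\eta)<\lambda,\qquad q-1-3q\eps\ge\kappa.
\]
Let $L=(\log m)^2$, and take $m$ large.
``With high probability'' means with probability $1-O(m^{-\kappa})$.
Constants in $O(\cdot)$ and $\lesssim$ are deterministic and do not depend on $m$ or on particle indices.
A bar denotes an average over the $m$ particles.

\begin{lem}\label{lem:dev}
Let $Z_1,\dots,Z_m\ge0$ satisfy $\sum_j\E[Z_j^q]\lesssim m$.
Let $\F$ be a $\sigma$-algebra and put $\nu=\E[\bar Z\mid\F]$.
Suppose that, conditionally on $\F$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The $Z_j$ are independent.
\item $Z_j=g_j(N_j)$, where $N$ is multinomial with $m$ trials and probabilities $p$.
The vector $p$ and the functions $g_j$ are $\F$-measurable, and all $g_j$ vanish unless $\max_imp^i\le2L$.
\end{enumerate}
Then $|\bar Z-\nu|\le m^{-\eps}(1+\nu)$ with high probability.
\end{lem}

\begin{proof}
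Let $M=m^{1-3\eps}$.
Put $Z_j'=Z_j\ind_{\{Z_j\le M\}}$ in case (a) and $Z_j'=Z_j\ind_{\{Z_j\le M,\,N_j\le12L\}}$ in case (b).
Let $\nu'=\E[\bar Z'\mid\F]\le\nu$.
Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
 \Pp(N_j>12L\mid\F)\le2^{-12L}\qquad\text{when }mp^j\le2L.
\end{equation}
By the moment assumption and H\"older's inequality,
\[
 \E[\bar Z-\bar Z']=\E[\nu-\nu']\lesssim M^{1-q}+2^{-12L(1-1/q)}\lesssim M^{1-q}.
\]
Since $m^\eps M^{1-q}\le m^{-\kappa}$, Markov's inequality shows that both differences are at most $m^{-\eps}/4$ with high probability.

Consider $m$ independent variables in $[0,M]$ whose average has mean at most $2\nu$.
Their variances sum to at most $2Mm\nu$.
By Bernstein's inequality, their average is within $m^{-\eps}(1+\nu)/4$ of its mean, except with probability $2\exp(-cm^\eps)$ for an absolute constant $c>0$.
This proves case (a).

In case (b), replace the $N_j$ by independent Poisson variables with means $mp^j$.
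For $\ell\le12L$ and $mp^j\le2L$, the ratio of the binomial and Poisson probabilities of $\ell$ is $1+O(L^2/m)$.
The mean of $\bar Z'$ thus becomes $\nu'(1+O(L^2/m))$, and the Bernstein bound applies.
The multinomial law is the Poisson law conditioned on $\sum_jN_j=m$, an event of probability at least $1/(e\sqrt m)$.
Under the multinomial law, the exceptional probability is therefore at most $2e\sqrt m\exp(-cm^\eps)$.
\end{proof}

Let $N_t^j=N_j(A_{t+1})$ be the number of children of particle $j$ on level $t$.
Dropping the second term of \eqref{eq:r} from the recursion for $m\rho_t$ leads to
\begin{equation}\label{eq:Y}
 Y_1^j=1,\qquad Y_{t+1}^k=Y_t^j\,\frac{G(p_t^j,N_t^j)}{N_t^j}\quad\text{for }j=A_{t+1}^k .
\end{equation}
These quantities are defined and positive on every run.

\begin{lem}\label{lem:typical}
With high probability,
\begin{align}
 \bar Y_t&=1+O(m^{-\eps}), & \max_jY_t^j&\le m^{1-\eps} &&\text{for all }t\le T,\label{eq:typ1}\\
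 \max_jmp_t^j&\le2L, & \max_jN_t^j&\le12L &&\text{for all }t<T.\label{eq:typ2}
\end{align}
\end{lem}

\begin{proof}
We treat the two systems $U_t^j=1$ and $U_t^j=Y_t^j$ together.
Let $D_t^j$ be the sum of $U_{t+1}^k$ over the children $k$ of particle $j$.
It equals $N_t^j$ in the first system and $Y_t^jG(p_t^j,N_t^j)\ind_{\{N_t^j\ge1\}}$ in the second.
For $B\sim\mathrm{Bin}(m,u)$,
\[
 \E\big[G(u,B)\ind_{\{B\ge1\}}\big]=\sum_{\ell\ge1}\Pp(B\ge\ell)=mu .
\]
Both systems therefore satisfy
\begin{equation}\label{eq:Dmean}
 \E[D_t^j\mid\F_t]=U_t^j\,mp_t^j=U_t^jV_t^j/\bar V_t .
\end{equation}

\emph{Moment bounds.}
Let $\mathcal E_t\in\F_t$ be the event that $\bar V_s\ge1-\eta$ and $\max_jV_s^j\le L$ for all $s\le t$.
Let $\mathcal E_0$ be the whole space.
On $\mathcal E_t$ we have
\[
 mp_t^j\le2V_t^j\le2L,\qquad G(p_t^j,0)=(1-p_t^j)^{-m}\le e^{(1+2\eta)V_t^j}.
\]
The ratios of successive binomial probabilities decrease, so $G(u,\ell)\le G(u,0)$ for all $\ell$.
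Also $\E[B^q]\lesssim mu(1+mu)^{q-1}$.
For both systems it follows that, on $\mathcal E_t$,
\begin{equation}\label{eq:Dq}
 \E\big[(D_t^j)^q\mid\F_t\big]\lesssim(U_t^j)^q\,V_t^je^{\gamma V_t^j}.
\end{equation}
The sum of $(U_{t+1}^k)^q$ over the children of $j$ is at most $(D_t^j)^q$.
Moreover, $U_{t+1}$ is determined before the marks on level $t+1$ are drawn.
Iterating \eqref{eq:Dq} gives, uniformly over measurable $\Psi\ge0$,
\begin{equation}\label{eq:many}
 \E\Big[\ind_{\mathcal E_{t-1}}\frac1m\sum_j(U_t^j)^q\,\Psi(X_t^j)\Big]
 \lesssim\tilde\E_t\big[e^{\gamma(V_1+\dots+V_{t-1})}\Psi(X_t)\big].
\end{equation}

Let $\mathcal A_t$ be the class of functions $F\ge0$ with all moments finite under $\tilde\pi_t$.
By \eqref{eq:E}, it contains the weight $v$ when $t<T$.
For $2\le t\le T$ and $\gamma<\gamma'<\lambda$,
\[
 \tilde\E_t\big[e^{\gamma'(V_1+\dots+V_{t-1})}\big]=\tilde\E_{t-1}\big[V_{t-1}e^{\gamma'(V_1+\dots+V_{t-1})}\big]<\infty .
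\]
H\"older's inequality shows that the right-hand side of \eqref{eq:many} is finite for $\Psi\in\mathcal A_t$.

Let $t<T$ and $F\in\mathcal A_{t+1}$, and put $f(c)=\E_{\bar k_{t+1}(c,\cdot)}[F]$.
For $n\ge1$, the Cauchy--Schwarz and Jensen inequalities give
\[
 \tilde\pi_t\big((vf)^n\big)^2\le\tilde\pi_t(v^{2n-1})\,\pi_t(f^{2n})\le\tilde\pi_t(v^{2n-1})\,\tilde\pi_{t+1}(F^{2n})<\infty .
\]
Thus $vf\in\mathcal A_t$, and $\tilde\pi_t(vf)=\tilde\pi_{t+1}(F)$.

\emph{Induction over levels.}
We claim that for each $t\le T$ and each $F\in\mathcal A_t$, with high probability $\mathcal E_{t-1}$ holds and both systems satisfy
\begin{equation}\label{eq:lln}
 \frac1m\sum_jU_t^jF(X_t^j)=\tilde\pi_t(F)+O(m^{-\eps}).
\end{equation}
For $t=1$ this is Lemma~\ref{lem:dev}(a).

Assume the claim for some $t<T$.
Taking $U=1$ and $F=v$ gives $\bar V_t=1+O(m^{-\eps})$ with high probability.
Taking $U=1$ and $\Psi=\ind_{\{v>L\}}$ in \eqref{eq:many} gives
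\[
 \Pp\big(\mathcal E_{t-1},\ \max_jV_t^j>L\big)\lesssim me^{-\lambda L}.
\]
So $\mathcal E_t$ holds with high probability.

Fix $F\in\mathcal A_{t+1}$, with $f$ as above.
Apply Lemma~\ref{lem:dev}(b), conditionally on $\F_t$, to $Z_j=\ind_{\mathcal E_t}D_t^jf(C_t^j)$.
Its moment assumption holds because \eqref{eq:Dq}, \eqref{eq:many} and Jensen's inequality give
\[
 \frac1m\sum_j\E[Z_j^q]\lesssim\tilde\E_{t+1}\big[e^{\gamma(V_1+\dots+V_t)}F(X_{t+1})^q\big]<\infty .
\]
By \eqref{eq:Dmean} and the induction hypothesis for $vf$, we obtain with high probability
\begin{equation}\label{eq:mid}
 \frac1m\sum_jD_t^jf(C_t^j)=\tilde\pi_{t+1}(F)+O(m^{-\eps}).
\end{equation}
Next apply Lemma~\ref{lem:dev}(a), conditionally on $\F_t$ and $A_{t+1}$, to $Z_k=\ind_{\mathcal E_t}U_{t+1}^kF(X_{t+1}^k)$.
The moment assumption follows from \eqref{eq:many}.
On $\mathcal E_t$, the conditional mean is the left-hand side of \eqref{eq:mid}.
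This proves the claim on level $t+1$.

\emph{Conclusion.}
The first part of \eqref{eq:typ1} is \eqref{eq:lln} with $U=Y$ and $F=1$.
For the second part, \eqref{eq:many} with $\Psi=1$ gives
\[
 \Pp\big(\mathcal E_{t-1},\ \max_jY_t^j>m^{1-\eps}\big)\lesssim m^{1-q+q\eps}\le m^{-\kappa}.
\]
Finally, \eqref{eq:typ2} follows from $\mathcal E_{T-1}$, the bound \eqref{eq:chernoff} and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grow}(ii) and (iii)]
We show that, for large $m$, every run that satisfies \eqref{eq:typ1} and \eqref{eq:typ2} is regular up to level $T$.
Write $\Ot(y)$ for a quantity that is $O(yL^c)$ for some constant $c$.
The induction hypothesis is that the run is regular up to level $t$ and that
\begin{equation}\label{eq:rhoY}
 m\rho_t^j=Y_t^j\big(1+\Ot(m^{-\eps})\big),\qquad j\in[m].
\end{equation}
This holds for $t=1$.
Since $G\ge1$, we also have $Y_s^j\ge(12L)^{-(s-1)}$ on every level $s$.

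Fix $t<T$. Write $b=A_{t+1}$, $p^i=p_t^i$ and $N^i=N_t^i$.
Let $D^i=Y_t^iG(p^i,N^i)\ind_{\{N^i\ge1\}}$, the sum of $Y_{t+1}$ over the children of $i$.
Then $\bar D=\bar Y_{t+1}$ and $D^i\le12Lm^{1-\eps}$.
By \eqref{eq:rhoY} and the definition of $\beta$,
\[
 \rho_t^i\beta(p^i,N^i)=\frac{Y_t^i-D^i}{m}\big(1+\Ot(m^{-\eps})\big).
\]
Each of these terms is $\Ot(m^{-\eps})$.
So is their sum, because
\[
 \sum_i\rho_t^i\beta(p^i,N^i)=\bar Y_t-\bar Y_{t+1}+(\bar Y_t+\bar Y_{t+1})\,\Ot(m^{-\eps}).
\]

Deleting the $k$th entry of $b$ lowers only the count of $i=b_k$.
The modified term $\rho_t^i\beta(p^i,N^i-1)$ is again $\Ot(m^{-\eps})$.
Indeed, it equals $\rho_t^i$ if $N^i=1$.
If $N^i\ge2$, it is $\Ot(D^i/m)$, by $mp^i\le2L$ and the identity
\[
 G(u,\ell-1)-1=G(u,\ell)\,\frac{(m-\ell+1)u}{\ell(1-u)} .
\]
Consequently, uniformly in $j$ and $k$,
\begin{equation}\label{eq:rmain}
 r(j;b_{-k})=\rho_t^j\,\alpha\big(p^j,N_j(b_{-k})\big)+\Ot(m^{-\eps}).
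\end{equation}
The first term is at least $m\rho_t^j/(12L+1)\ge\frac12(12L+1)^{-t}$.
It dominates the error for large $m$, so $b$ is admissible.

For $j=b_k$, equations \eqref{eq:rho}, \eqref{eq:Y} and \eqref{eq:rmain} give
\[
 m\rho_{t+1}^k=Y_{t+1}^k\big(1+\Ot(m^{-\eps})\big)+\Ot(m^{-\eps}).
\]
The lower bound on $Y_{t+1}^k$ turns the last error into a relative one.
This proves \eqref{eq:rhoY} on level $t+1$, and part (ii) follows from Lemma~\ref{lem:typical}.

If $\lambda>1$, take $\kappa>1$.
By the Borel--Cantelli lemma there are almost surely finitely many restarts, and every other step is nested and costs $T$.
If $\lambda>2$, take $\kappa>2$.
The expected total cost of the steps that restart is then of order at most $\sum_mTm^{1-\kappa}<\infty$.
\end{proof}

\subsection{Tree selection and the strong law}\label{sec:prooftree}

We first check that Algorithm~\ref{alg:tree} is exact.
Condition on the forest up to level $t$, which determines $P_t^H$.
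The children of $P_t^H$ are born according to independent Poisson processes with rates $V_u$.
In their superposition, the parents of successive births are independent, with probabilities proportional to $V_u$.
The marks of the children are independent of the birth times.
This is the transition of Algorithm~\ref{alg:smc}.
We also see that the time of the $H$th birth is
\begin{equation}\label{eq:tau}
 \tau_t^H=\Gamma/(H\bar V_t^H),\qquad\Gamma\sim\mathrm{Gamma}(H,1).
\end{equation}

We now replace these random thresholds by fixed ones.
For $\theta=(\theta_1,\theta_2,\dots)$, let $S_1^H(\theta)=[H]$, and let $S_{t+1}^H(\theta)$ consist of the children of $S_t^H(\theta)$ born by time $\theta_t$.
Different roots now have independent families, and a node $u$ on level $t$ has $\theta_tV_u$ children on average.
Hence, for integrable $F\ge0$,
\begin{equation}\label{eq:iid}
 \sum_{u\in S_t^H(\theta)}F(X_u)\quad\text{is a sum of $H$ i.i.d.\ terms with mean }\theta_1\cdots\theta_{t-1}\,\tilde\pi_t(F).
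\end{equation}
As $H$ varies, these are the partial sums of a single sequence.

Fix $\delta>0$ and put $\theta_t^\pm=\exp(\pm2^t\delta)$.
Let $\Omega_H$ be the event that, for all $t<T$,
\begin{equation}\label{eq:Omega}
 \big|S_{t+1}^H(\theta_1^-,\dots,\theta_{t-1}^-,\theta_t^+)\big|\ge H\ge
 \big|S_{t+1}^H(\theta_1^+,\dots,\theta_{t-1}^+,\theta_t^-)\big| .
\end{equation}
By \eqref{eq:iid}, the two cardinalities are i.i.d.\ sums with means $He^{2\delta}$ and $He^{-2\delta}$.
Kolmogorov's strong law shows that, almost surely, $\Omega_H$ holds for all large $H$.

\begin{lem}\label{lem:sandwich}
On $\Omega_H$, we have $S_t^H(\theta^-)\subset P_t^H\subset S_t^H(\theta^+)$ for all $t\le T$.
\end{lem}

\begin{proof}
The three sets agree for $t=1$. Suppose that the inclusions hold on level $t$.
By the first inequality in \eqref{eq:Omega}, the nodes of $P_t^H$ have at least $H$ children by time $\theta_t^+$.
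All selected children are therefore born by that time, which gives the upper inclusion.
By the second inequality, they have at most $H$ children by time $\theta_t^-$.
All of these are selected, which gives the lower inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slln}]
It suffices to treat $F\ge0$. Let $\bar F_H$ be the average in \eqref{eq:slln}.
For Algorithm~\ref{alg:tree}, Lemma~\ref{lem:sandwich} and \eqref{eq:iid} show that almost surely all limit points of $\bar F_H$ lie between $e^{-2^t\delta}\tilde\pi_t(F)$ and $e^{2^t\delta}\tilde\pi_t(F)$.
Letting $\delta\to0$ along a sequence proves \eqref{eq:slln}.
The other limits follow by taking $F=v\phi$ and $F=v$.

For a general coupling, fix $\sigma>1$ and let $H_i=\lceil\sigma^i\rceil$.
Let $\bar\xi_H$ be an average of $H$ i.i.d.\ copies of an integrable variable $\xi$.
For $y>0$ and large $H$, truncation at $H$ and Chebyshev's inequality give
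\[
 \Pp\big(|\bar\xi_H-\E\xi|>y\big)\le H\,\Pp(|\xi|>H)+\frac{4}{y^2H}\E\big[\xi^2\ind_{\{|\xi|\le H\}}\big].
\]
The sum of the right-hand side over $H=H_i$ is at most a constant times $\E|\xi|$.
Apply this to the i.i.d.\ sums in \eqref{eq:iid} and \eqref{eq:Omega}, with $\delta$ small.
Lemma~\ref{lem:sandwich} yields
\[
 \sum_i\Pp\big(|\bar F_{H_i}-\tilde\pi_t(F)|>y\big)<\infty\qquad\text{for every }y>0.
\]
This statement involves only the law of each run.
Thus $\bar F_{H_i}\to\tilde\pi_t(F)$ almost surely under every coupling.

If the runs are eventually nested, then $H\bar F_H$ is eventually non-decreasing.
For large $i$ and $H_i\le H\le H_{i+1}$, this gives
\[
 \frac{H_i}{H_{i+1}}\bar F_{H_i}\le\bar F_H\le\frac{H_{i+1}}{H_i}\bar F_{H_{i+1}} .
\]
Letting $\sigma\downarrow1$ along a sequence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
(i) Exactness was shown above.
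Almost surely there is an $n_0$ such that $\Omega_n$ holds for all $n\ge n_0$.
Then $P_t^n\subset S_t^H(\theta^+)$ whenever $n_0\le n\le H$, so
\[
 TH\le\cost(H)\le Tn_0^2+\sum_{t\le T}|S_t^H(\theta^+)| .
\]
By \eqref{eq:iid}, $\limsup_H\cost(H)/(TH)\le\exp(2^T\delta)$ almost surely. Now let $\delta\to0$.

(ii) Put $x_n=\sqrt{4\Lambda(\log n)/n}$.
For $n\ge H_0$, this sequence decreases and satisfies $x_n\le1/T\le1/2$.
A $\mathrm{Gamma}(n,1)$ variable exceeds $n(1+x)$ with probability at most $e^{-nx^2/4}$ when $0<x\le1$.
Also $(1+x)/(1-x)\le1+4x$ when $0<x\le1/2$.
Hence \eqref{eq:stable} and \eqref{eq:tau} give
\[
 \Pp(\tau_t^n>1+4x_n)\le(\Lambda+1)n^{-4}.
\]
The runs in which some threshold exceeds this value contain, in expectation, at most
\[
 \sum_{n\ge H_0}Tn\cdot T(\Lambda+1)n^{-4}\le\Lambda+1
\]
nodes, since $T^2\le H_0$.

In any other run $n\in[H_0,H]$, a node descended from root $i$ can occur only if $n\ge i\vee H_0$.
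It therefore belongs to the family of that root obtained with the constant threshold $1+4x_{i\vee H_0}$.
By \eqref{eq:iid}, the expected total size of these families is at most
\[
 \sum_{i\le H}Te^{4Tx_{i\vee H_0}}\le TH+e^4T^2\sum_{i\le H}x_{i\vee H_0}\le TH+4e^4T^2\sqrt{\Lambda H\log H}.
\]
Adding the two contributions proves the bound.
\end{proof}

\subsection{Impossibility of nested growth}\label{sec:proofno}

Fix $t<T$ and $\eta>0$.
For a threshold $x$, call a particle on level $t$ \emph{heavy} if its normalised weight exceeds $x$.
Let $\mathcal B_n(x)$ be the event that run $n$ has all of the following properties:
\begin{itemize}
\item $1/2\le\bar V_s^n\le1+\eta$ for all $s\le t$;
\item there is at least one heavy particle;
\item the heavy particles have at most one child between them.
\end{itemize}
Define also
\[
 g(x)=\E\Big[\ind_{\{V_t>x\}}\prod_{s<t}(1\wedge V_s)\Big].
\]

\begin{lem}\label{lem:obstruct}
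Suppose that along some sequence $x\to\infty$ there are integers $H=H(x)$ with
\[
 Hg(x)\to\infty,\qquad\sum_{n\le H}\Pp(\mathcal B_n(x))\to0 .
\]
Then eventual nesting has probability zero under every coupling.
\end{lem}

\begin{proof}
We first show that run $H$ contains a heavy particle with probability tending to one.
This concerns only its law, so we may use the Poisson tree with $\delta=1$.
Follow the line of first-born children from a root.
Its marks have the law of $X_1,\dots,X_t$.
Given these marks, the line meets all the thresholds $\theta^-$ with probability
\[
 \prod_{s<t}\big(1-e^{-\theta_s^-V_s}\big)\ge c\prod_{s<t}(1\wedge V_s),
\]
where $c>0$ depends only on $t$.
By Lemma~\ref{lem:sandwich} and independence of the roots, run $H$ has no heavy particle with probability at most $\Pp(\Omega_H^c)+e^{-cHg(x)}$.
This tends to zero, since $Hg(x)\to\infty$ forces $H\to\infty$.

Now take any coupling.
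Let $\mathcal N(n_0)$ be the event that, for all $n\ge n_0$, we have $\run^n\subset\run^{n+1}$ and $1/2\le\bar V_s^n\le1+\eta$ for $s\le t$.
By Theorem~\ref{thm:slln}, the union of these events is the event of eventual nesting, up to a null set.

Suppose that $\mathcal N(n_0)$ holds, that run $n_0$ has no heavy particle, and that run $H>n_0$ has one.
Let $n\in(n_0,H]$ be the first run that has one.
Its only heavy particle is the one added at this step.
Any child of this particle must also have been added at this step, so there is at most one.
Thus $\mathcal B_n(x)$ occurs, and
\begin{align*}
 \Pp(\mathcal N(n_0))\le{}&\Pp(\run^{n_0}\text{ has a heavy particle})\\
 &+\Pp(\run^H\text{ has no heavy particle})+\sum_{n\le H}\Pp(\mathcal B_n(x)).
\end{align*}
All three terms tend to zero.
\end{proof}

Given any $\zeta\in(0,1)$, choose $\eta$ small and $\omega$ large so that $(1-e^{-\omega})/(1+\eta)\ge\zeta$.
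Suppose that $\bar V_s\le1+\eta$, and consider $M$ particles on level $s$ whose normalised weights exceed $x$.
Their total number $M'$ of children is binomial with mean at least $Mx/(1+\eta)$.
Therefore
\begin{equation}\label{eq:laplace}
 \E\big[e^{-\omega M'}\mid\F_s\big]\le e^{-\zeta xM}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Let $t$ be the first level that has an infinite exponential moment of some order $\lambda<1$.
Put $Q(x)=\tilde\pi_t(v>x)$ and choose $\lambda<\lambda'<\zeta<1$.
There is a sequence $x\to\infty$ along which $Q(x)\ge e^{-\lambda'x}$.

On the earlier levels all exponential moments of order below $1$ are finite.
Singling out the largest of $V_1,\dots,V_{t-1}$ gives
\[
 \tilde\E_t\big[\ind_{\{\max_{s<t}V_s>4x\}}\big]\le\sum_{s<t}\E_{\tilde\pi_s}\big[V_s^{t-s}\ind_{\{V_s>4x\}}\big]=O(e^{-2x}).
\]
For large $x$ and $v\le4x$, we have $1\wedge v\ge v/(4x)$.
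Hence $g(x)\ge\frac12(4x)^{-(t-1)}Q(x)$ for large $x$ in our sequence.
With $H=\lceil x^t/Q(x)\rceil$, we obtain $Hg(x)\to\infty$.

When $\bar V_s\ge1/2$, a particle with normalised weight $v$ has at most $2v$ children on average.
By \eqref{eq:path}, the expected number of heavy particles in run $n$, counted on the event that $\bar V_s\ge1/2$ for all $s<t$, is at most $2^{t-1}nQ(x)$.
By \eqref{eq:laplace} and Markov's inequality,
\[
 \Pp(\mathcal B_n(x))\le2^{t-1}nQ(x)\,e^{\omega-\zeta x}.
\]
The sum over $n\le H$ is $O(x^{2t}e^{-\zeta x}/Q(x))=O(x^{2t}e^{-(\zeta-\lambda')x})$, which tends to zero.
Lemma~\ref{lem:obstruct} applies.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:static}]
Let $\mu<T-1$. Take $t=T-1$ and $\zeta\in(\mu/(T-1),1)$.
For large $x$, a particle has weight above $x$ exactly when its position exceeds $x$, and $g(x)=e^{-\mu x}$.
We take $H=\lceil xe^{\mu x}\rceil$.

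Let $M_s$ be the number of particles on level $s$ of run $n$ whose position exceeds $x$.
Children inherit their positions, so $\mathcal B_n(x)$ implies $M_1,\dots,M_{T-1}\ge1$ and $M_T\le1$.
For $\zeta x\ge\omega$ and integers $M\ge0$,
\[
 \ind_{\{M\le1\}}\le e^{\omega}e^{-\omega M},\qquad
 \ind_{\{M\ge1\}}e^{-\zeta xM}\le e^{\omega-\zeta x}e^{-\omega M}.
\]
Apply the first inequality to $M_T$.
Then condition on $\F_{T-1},\dots,\F_1$ in turn, using \eqref{eq:laplace} and the second inequality each time.
This gives
\[
 \Pp(\mathcal B_n(x))\le e^{T\omega-(T-1)\zeta x}\,\Pp(M_1\ge1)\le e^{T\omega-(T-1)\zeta x}\,ne^{-\mu x}.
\]
The sum over $n\le H$ is $O(x^2e^{(\mu-(T-1)\zeta)x})$, which tends to zero.
Lemma~\ref{lem:obstruct} applies again.
\end{proof}

\subsection{Final remarks}

Our cost counts simulated marks, which is the relevant measure when mutation and weight estimation dominate the computation.
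Algorithm~\ref{alg:grow} also performs arithmetic on the whole population at each step, and we claim no saving in that work.
The constants in Theorem~\ref{thm:grow} depend on the model and may grow rapidly with $T$.
For long sequences, Theorem~\ref{thm:tree}(ii) is the quantitative statement.

Exactness refers to each deterministic $H$.
If $H$ is chosen by inspecting the output, the strong law still gives consistency as $H\to\infty$, but unbiasedness can be lost, as it can for ordinary Monte Carlo.
Finally, we have not decided the borderline order $\lambda=1$.
For $T>2$ there are also models that satisfy neither \eqref{eq:E} with $\lambda>1$ nor the hypothesis of Theorem~\ref{thm:no}, and we do not classify all of them.

\end{document}
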